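# The Cost of Checking Gaps in Support Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small gap at a dual point of a support vector machine certifies that the associated primal point is almost optimal. We determine, up to constant factors, how many kernel evaluations a randomized algorithm needs to check this certificate. For $\ell$ examples, fixed $C$ and fixed accuracy per example, the answer is $\Theta(\ell^{4/3})$. No other test of primal optimality is cheaper, while checking the maximal violating pair criterion costs $\Theta(\ell^2)$.

## 1 Introduction

Let $(x_1,y_1),\dots,(x_\ell,y_\ell)\in X\times\{-1,1\}$ be a training set containing both labels. Let $k$ be a kernel with $k(x,x)\le1$, reproducing kernel Hilbert space $\mathcal H$ and feature map $\Phi$. For $C>0$ the $L1$-SVM solves

$$\min_{f\in\mathcal H,\,b\in\mathbb R}\ \mathcal R(f,b):=\tfrac12\|f\|^2+C\sum_{i=1}^\ell\big[1-y_i(f(x_i)+b)\big]^+ .\tag{1}$$

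Writing $f_\alpha:=\sum_i\alpha_iy_i\Phi(x_i)$, its dual is

$$\min_\alpha\ W(\alpha):=\tfrac12\|f_\alpha\|^2-\sum_{i=1}^\ell\alpha_i\qquad\text{s.t.}\quad y\cdot\alpha=0,\quad 0\le\alpha_i\le C.\tag{2}$$

For feasible $\alpha$ put $G(\alpha,b):=\mathcal R(f_\alpha,b)+W(\alpha)$ and $G(\alpha):=\min_bG(\alpha,b)$. List, Hush, Scovel and Steinwart [10] identified $G(\alpha)$ with their forward and backward gaps and with the $\sigma$-gap of [7]. They also proved

$$\Delta_P(\alpha):=\min_b\mathcal R(f_\alpha,b)-\mathcal R^*\ \le\ G(\alpha)\ \le\ C\ell\,[V(\alpha)]^+,\tag{3}$$

where $\mathcal R^*$ is the value of (1) and $V(\alpha)$ is the violation of the maximal violating pair (MVP). Since $\mathcal R/(C\ell)$ is the regularized empirical risk, the natural target is $\Delta_P(\alpha)\le\varepsilon C\ell$.

Both criteria in (3) are available to a solver that maintains $\nabla W(\alpha)$. But $\alpha$ may come from a low rank approximation, a stochastic solver, or somebody else, and then computing the gradient takes order $\ell^2$ kernel evaluations. This suggests the following question: *how much of the kernel matrix must be read in order to check a stopping criterion?*

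We consider randomized algorithms that know $y,\alpha,C$ and $\varepsilon\in(0,1]$. They access the inputs only by reading adaptively chosen entries $k(x_i,x_j)$, and their cost is the worst case number of entries read. Put

$$T:=\frac{C\ell}{\varepsilon},\qquad Q:=\min\big\{T^2,\ (T\ell)^{2/3},\ \ell^2\big\}.\tag{4}$$

We show that $O(Q)$ entries suffice to check the gap and to find a suitable offset. Conversely, every test that accepts exact solutions and rejects points with $\Delta_P(\alpha)>\varepsilon C\ell$ needs $\Omega(Q)$ entries, even for Gaussian kernels. The gap is therefore, up to a constant factor, the cheapest certificate of primal optimality to check. The MVP criterion costs $\Theta(\ell\min\{T,\ell\})$. For fixed $C$ and $\varepsilon$ these two costs are $\Theta(\ell^{4/3})$ and $\Theta(\ell^2)$.

The closest earlier work counts the entries needed to *find* a solution. Cesa-Bianchi, Mansour and Shamir [3] proved lower bounds for several losses, including the hinge loss. Fernandez, Woodruff and Yasuda [6] obtained nearly tight bounds for kernel ridge regression. Our hard instances build on the hidden block matrices of these papers. Backurs, Indyk and Schmidt [2] gave conditional, almost quadratic time lower bounds for Gaussian SVMs at high accuracy. Evaluating the objective at a given point was studied in [1], for linear SVMs and with memory as the cost. We know of no earlier bounds on the number of entries needed to check the gap. The techniques we borrow are credited where they are used.

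Section 2 develops the tools for both bounds. Section 3 applies them to the $\sigma$-gap, to arbitrary tests and to maximal violating pairs, and shows that checking is strictly easier than solving.

## 2 Sampling kernel expansions

In this section $f:=f_\alpha$ and $\Phi_j:=\Phi(x_j)$. Note that $|f(x)|\le C\ell$ for all $x$.

### 2.1 Approximate function values

We first sparsify $f$ by Maurey's method [12] and then apply randomized Kaczmarz steps [13] that use a few exact values of $f$. Combining sampling with an exactly computed low rank part is a familiar form of variance reduction, see e.g. [11]. Comparable approximation rates are known for kernel coresets [4, 9]. What we need is a bound at every point in which the two sample sizes can be chosen separately.

Given integers $M,L\ge1$, draw $i_1,\dots,i_M,j_1,j_2,\dots$ uniformly from $\{1,\dots,\ell\}$ and $\nu$ uniformly from $\{0,\dots,L-1\}$, all independently. Define

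$$h_0:=\frac{\ell}{M}\sum_{r=1}^M\alpha_{i_r}y_{i_r}\Phi_{i_r},\qquad h_r:=h_{r-1}+\big(f(x_{j_r})-h_{r-1}(x_{j_r})\big)\Phi_{j_r}.$$

**Lemma 1.** *For every $x\in X$ we have $\mathbb E\,(h_\nu(x)-f(x))^2\le(C\ell)^2/(ML)$.*

*Proof.* The operators $P_jv:=v-\langle v,\Phi_j\rangle\Phi_j$ are selfadjoint, and $h_r-f=P_{j_r}\cdots P_{j_1}(h_0-f)$. Hence

$$h_r(x)-f(x)=\langle h_0-f,\ P_{j_1}\cdots P_{j_r}\Phi(x)\rangle .$$

The second argument is independent of $h_0$ and has the same law as $v_r:=P_{j_r}\cdots P_{j_1}\Phi(x)$.

For fixed $v$ we have $\|v\|^2-\|P_jv\|^2=(2-\|\Phi_j\|^2)\langle v,\Phi_j\rangle^2\ge\langle v,\Phi_j\rangle^2$. Since $h_0$ is an average of $M$ independent terms with mean $f$, it follows that

$$\mathbb E\langle h_0-f,v\rangle^2\le\frac{(C\ell)^2}{M}\,\frac1\ell\sum_j\langle v,\Phi_j\rangle^2\le\frac{(C\ell)^2}{M}\,\frac1\ell\sum_j\big(\|v\|^2-\|P_jv\|^2\big).$$

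Consequently

$$\mathbb E(h_r(x)-f(x))^2\le\frac{(C\ell)^2}{M}\big(\mathbb E\|v_r\|^2-\mathbb E\|v_{r+1}\|^2\big).$$

Average over $r=0,\dots,L-1$ and use $\|v_0\|\le1$. □

Costs will be expressed through

$$\Psi(n,\tau):=\min\big\{n\ell,\ \tau\sqrt{n\ell},\ n\tau^2\big\}.$$

This function is nondecreasing in both arguments, and

$$\Psi(an,a'\tau)\le\max\{a,\sqrt a\}\,a'^2\,\Psi(n,\tau)\qquad(a>0,\ a'\ge1).\tag{5}$$

**Lemma 2.** *Let $\eta>0$. Any $n$ of the values $f(x_i)$ can be estimated, each with mean squared error at most $\eta^2$, by reading at most $3\Psi(n,C\ell/\eta)$ entries.*

*Proof.* We may assume that the indices are distinct, so that $n\le\ell$. Put $\tau:=C\ell/\eta$. If $\tau\le1$, return zeros. If $\tau\ge\sqrt{n\ell}$, then $\Psi(n,\tau)=n\ell$ and we compute the values exactly.

Otherwise return the values of $h_\nu$. This needs the rows $j_1,\dots,j_\nu$ and an $n\times M$ block, hence at most $(L-1)\ell+nM$ entries.

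- If $1<\tau\le\sqrt{\ell/n}$, then $\Psi(n,\tau)=n\tau^2$. Take $L=1$ and $M=\lceil\tau^2\rceil$.
- If $\sqrt{\ell/n}<\tau<\sqrt{n\ell}$, then $\Psi(n,\tau)=\tau\sqrt{n\ell}$. Take $L=\lceil\tau\sqrt{n/\ell}\rceil$ and $M=\lceil\tau\sqrt{\ell/n}\rceil$.

In both cases the cost is at most $3\Psi(n,\tau)$, and $ML\ge\tau^2$, so Lemma 1 gives the error bound. □

Since $M,L\le\ell$, the number of arithmetic operations is $O(n+\Psi(n,\tau))$.

### 2.2 Order statistics

An *item* is a number $\omega f(x_i)+a$ with known $i$, $a\in\mathbb R$ and $\omega\in\{-1,0,1\}$. The next lemma adapts median elimination from the bandit literature [5, 8]. It avoids a union bound over the items and thereby a logarithmic loss.

**Lemma 3.** *Let $\gamma>0$ and $0<\beta<1$. The $m$-th largest of a list of $n\ge m$ items can be estimated to within $\gamma$, with probability at least $1-\beta$, by reading $O\big((m/\beta)\,\Psi(n,C\ell/\gamma)\big)$ entries.*

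*Proof.* In round $r=1,2,\dots$ put $\gamma_r:=\gamma/(4r^2)$ and $p_r:=\beta/(10mr^2)$. Estimate the items of the current list by Lemma 2, with fresh randomness and $\eta^2=\gamma_r^2p_r$. If the list has fewer than $4m$ items, return the $m$-th largest estimate. Otherwise keep the half with the largest estimates, rounding up, and continue.

Call an item *wrong* if its error in the current round exceeds $\gamma_r$. Given the earlier rounds, each item is wrong with probability at most $p_r$.

Consider a round with $n'\ge4m$ items, whose $m$-th largest value is $z$. By a union bound and Markov's inequality, with probability at least $1-(m+4)p_r$ none of the $m$ largest items is wrong and at most $n'/4$ items are wrong. Assume this. If the $m$ largest items survive, the $m$-th largest value is unchanged. If one of them is discarded, all survivors have estimates at least $z-\gamma_r$. At least $n'/4\ge m$ survivors are not wrong, and these have values at least $z-2\gamma_r$. So the $m$-th largest value drops by at most $2\gamma_r$, and it cannot increase.

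In the last round no item is wrong with probability at least $1-4mp_r$. The total error is thus at most $\sum_r2\gamma_r\le\gamma$, except with probability $\sum_r5mp_r\le\beta$.

Round $r$ has at most $(2/3)^{r-1}n$ items. By (5) it costs at most

$$480\,r^6\,(2/3)^{(r-1)/2}\,(m/\beta)\,\Psi(n,C\ell/\gamma),$$

which is summable in $r$. □

### 2.3 Hiding signs in a kernel matrix

We now prepare the lower bounds. Fix integers $N,s\ge1$ and $2N$ distinct inputs $p_{c,\omega}$, where $c\in\{1,\dots,N\}$ and $\omega=\pm1$. We call $c$ the *group* of $p_{c,\omega}$. Assume that on these inputs $k(p,p')$ depends only on whether $p=p'$.

Given $\xi\in\{\pm1\}^{N\times s}$ and permutations $\pi_1,\dots,\pi_s$ of $\{1,\dots,N\}$, define $Ns$ *hidden* examples: example $(a,j)$ has input $p_{c,\xi_{cj}}$ with $c=\pi_j(a)$. There may also be *public* examples, whose inputs are fixed among the $p_{c,\omega}$. The data given to the algorithm do not depend on $\xi$ or on the permutations.

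An algorithm can be simulated on such a training set as follows. Draw the permutations independently and uniformly. If the algorithm asks for the entry of two distinct examples in the same group, read the signs $\xi_{cj}$ of those that are hidden. No other entry depends on $\xi$.

**Lemma 4.** *Suppose the algorithm reads at most $q$ entries. For every $\xi$, with probability at least $19/20$ the simulation reads at most $1000\,q/N$ distinct signs.*

*Proof.* Assume $q\ge1$, and fix $\xi$ and the coins of the algorithm. A *discovery* is a query to two distinct examples of the same group, at least one of which is *new*, that is, hidden and not part of an earlier discovery. New signs are read only at discoveries, at most two each time.

The run up to the $h$-th discovery is determined by the times and the groups of the discoveries. Indeed, any other query is diagonal, or concerns two examples whose inputs are already determined, or concerns two different groups.

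Such a record prescribes the permutations at the new examples. If there are $r$ of these, the record has probability at most $(\mathrm e/N)^r$, because $N(N-1)\cdots(N-i+1)\ge(N/\mathrm e)^i$ for $i\le N$. A discovery with one new example has only one possible group, and a discovery with two has at most $N$. When we sum over the groups, each discovery therefore contributes a factor of at most $\max\{\mathrm e/N,\,N(\mathrm e/N)^2\}=\mathrm e^2/N$.

Hence $h$ discoveries occur with probability at most

$$\binom qh\Big(\frac{\mathrm e^2}{N}\Big)^h\le\Big(\frac{\mathrm e^3q}{hN}\Big)^h .$$

For $h=\lceil500q/N\rceil$ this is less than $1/20$, and $2(h-1)\le1000q/N$. □

Now let $s$ be even and let $1\le t\le s/4$ be an integer. Under $\mathsf P_0$ the rows of $\xi$ are independent, each uniform among the vectors with $s/2$ plus signs. The distribution $\mathsf P_1$ is the same, except that one uniformly chosen row $c^*$ has $s/2+t$ plus signs. The following is a standard sampling argument.

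**Lemma 5.** *If an algorithm reads at most $r$ signs and its acceptance probabilities under $\mathsf P_0$ and $\mathsf P_1$ differ by at least $1/5$, then $r\ge NS/4000$, where $S:=\min\{s,s^2/t^2\}$.*

*Proof.* Put $m:=\lfloor S/400\rfloor$. Whatever positions are chosen, the successive signs read from a row are draws without replacement. After any $i<m$ draws from row $c^*$, the probability $p$ of a plus sign under $\mathsf P_0$ lies in $[1/3,2/3]$. Under $\mathsf P_1$ it is larger by $t/(s-i)\le4t/(3s)$. The Kullback–Leibler divergence of this draw is therefore at most

$$\frac{(4t/3s)^2}{p(1-p)}\le\frac{8t^2}{s^2}.$$

By the chain rule and Pinsker's inequality, the first $m$ draws have total variation distance at most $2t\sqrt m/s\le1/10$.

Couple these draws optimally, and use the same coins and the same other rows in both runs. The outputs agree unless the coupling fails or the $\mathsf P_0$-run reads more than $m$ signs of row $c^*$. That run is independent of $c^*$, so the second event has probability at most $r/(N(m+1))$. Thus $r\ge N(m+1)/10\ge NS/4000$. □

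## 3 Applications to SVM stopping criteria

Put $z_i:=f_\alpha(x_i)-y_i$. Let $\mu_i^+:=\alpha_i$ if $y_i=1$ and $\mu_i^+:=C-\alpha_i$ otherwise, and let $\mu_i^-:=C-\mu_i^+$. From $y\cdot\alpha=0$ we get $\|f_\alpha\|^2-\sum_i\alpha_i=\sum_i\alpha_iy_i(z_i+b)$, and hence, as in [10, Sec. 3.3],

$$G(\alpha,b)=\sum_{i=1}^\ell\mu_i^+[z_i+b]^++\sum_{i=1}^\ell\mu_i^-[-z_i-b]^+ .\tag{6}$$

In the same notation the MVP violation is

$$V(\alpha)=\max_{i:\,\mu_i^+>0}z_i-\min_{i:\,\mu_i^->0}z_i .\tag{7}$$

Since $|z_i|\le B:=C\ell+1$, the function (6) has a minimizer in $[-B,B]$.

### 3.1 Estimating the σ-gap

The exponent $4/3$ has a simple explanation. A fraction $u$ of the examples matters in (6) only if their violations are of order $\varepsilon/u$. So one should inspect $1/u$ examples at accuracy $\varepsilon/u$. For fixed $C$ and $\varepsilon$, exact evaluation costs $\ell/u$, while Lemma 2 costs $O(\ell^{3/2}\sqrt u)$. The two meet at $u=\ell^{-1/3}$. The proof below uses quantiles, which do not depend on the unknown offset.

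**Theorem 1.** *For every $\delta\in(0,1)$ there is an algorithm that reads at most $c_\delta Q$ entries, with $c_\delta$ depending only on $\delta$, and returns a convex piecewise linear function $\hat G$ such that, with probability at least $9/10$,*

$$|\hat G(b)-G(\alpha,b)|\le\delta\,\big(G(\alpha,b)+\varepsilon C\ell\big)\qquad\text{for all }b\in[-B,B].\tag{8}$$

*Proof.* If $Q=\ell^2$, read the whole matrix. Otherwise we estimate the two sums in (6) separately. We describe the first, the second being symmetric.

Draw $i$ uniformly, and let $Z:=z_i$ with probability $\mu_i^+/C$ and $Z:=-B$ otherwise. A copy of $Z$ is an item and can be generated without reading any entry. Write $Z\sim\zeta(U)$, with $U$ uniform on $(0,1]$ and $\zeta:(0,1]\to[-B,B]$ nonincreasing. For $|b|\le B$ the first sum in (6) equals $C\ell\,H(b)$, where

$$H(b):=\int_0^1[\zeta(u)+b]^+\,du .$$

*The estimator.* Put $\rho:=1+\delta$, $u_j:=\rho^{-j}$, $w_j:=u_j-u_{j+1}$ and $\bar u_j:=(u_j+u_{j+1})/2$. Let $J$ be the least integer with $2Bu_J\le\delta\varepsilon/4$. Let $u^*:=\min\{1,(\ell/T^2)^{1/3}\}$, and choose $j_0$ with $u_{j_0+1}<u^*\le u_{j_0}$. For $1\le j\le J$ set

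$$\beta_j:=\frac1{100(1+|j-j_0|)^2},\qquad \gamma_j:=\frac{\varepsilon\beta_j}{u_j},\qquad m_j:=\Big\lceil\frac{18}{\delta^2\beta_j}\Big\rceil,\qquad n_j:=\Big\lceil\frac{m_j}{\bar u_j}\Big\rceil-1 .$$

Then $\sum_j\beta_j\le1/40$ and $m_j\le n_j\le2m_j/u_j$.

Generate $n_j$ independent copies of $Z$. Let $\hat\zeta_j$ be the estimate of their $m_j$-th largest value given by Lemma 3, with accuracy $\gamma_j$ and failure probability $\beta_j$. Define

$$\hat H(b):=\sum_{j=1}^Jw_j\,[\hat\zeta_j+b]^+ .$$

*Accuracy.* The $m_j$-th largest copy can be written as $\zeta(U')$, where $U'$ is the $m_j$-th smallest of $n_j$ independent uniform variables. Its mean $m_j/(n_j+1)$ lies in $[\bar u_j(1-1/m_j),\bar u_j]$, and its variance is at most $\bar u_j^2/m_j$. Hence $\mathbb E(U'-\bar u_j)^2\le2\bar u_j^2/m_j$.

Since $w_j/2\ge\delta\bar u_j/3$, we have $U'\in[u_{j+1},u_j]$ except with probability $18/(\delta^2m_j)\le\beta_j$. So with probability at least $1-2\sum_j\beta_j\ge19/20$,

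$$\zeta(u_j)-\gamma_j\le\hat\zeta_j\le\zeta(u_{j+1})+\gamma_j\qquad(1\le j\le J).\tag{9}$$

Assume (9), fix $|b|\le B$, and put $\phi(u):=[\zeta(u)+b]^+$. This function is nonincreasing and at most $2B$. From $w_{j-1}=\rho w_j$ we obtain

$$w_j\phi(u_j)\ge\frac1\rho\int_{u_j}^{u_{j-1}}\phi,\qquad w_j\phi(u_{j+1})\le\rho\int_{u_{j+2}}^{u_{j+1}}\phi .$$

Moreover $w_j\le\delta u_j$ gives $\sum_jw_j\gamma_j\le\delta\varepsilon/40$, and the choice of $J$ gives $\int_0^{u_J}\phi\le\delta\varepsilon/4$. Summing over $j$ yields

$$\rho^{-1}H(b)-\delta\varepsilon/2\ \le\ \hat H(b)\ \le\ \rho H(b)+\delta\varepsilon/2 .$$

Let $\hat G$ be $C\ell$ times the sum of $\hat H$ and its counterpart for the second sum in (6). Then (8) holds with probability at least $9/10$.

*Cost.* By Lemma 3 and (5), level $j$ reads

$$O\Big(\frac{m_j}{\beta_j}\,\Psi\Big(\frac{2m_j}{u_j},\frac{Tu_j}{\beta_j}\Big)\Big)=O\big(\delta^{-4}\beta_j^{-5}\,\Psi(1/u_j,Tu_j)\big)$$

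entries. For $0<u\le1$ we have

$$\Psi(1/u,Tu)=\min\big\{\ell/u,\ T\sqrt{\ell u},\ T^2u\big\}\le Q\,\min\{u/u^*,\,u^*/u\}^{1/2}.$$

Indeed, if $T^2\le\ell$, then $u^*=1$ and $Q=T^2$. Otherwise $\ell/u^*=T\sqrt{\ell u^*}=(T\ell)^{2/3}=Q$.

The total cost is therefore at most a constant times

$$\delta^{-4}\,Q\sum_{i\in\mathbb Z}(1+|i|)^{10}\rho^{-|i|/2},$$

and the series converges to a number that depends only on $\delta$. □

**Definition 1.** *An $\varepsilon$-test is an algorithm that accepts with probability at least $2/3$ if $\alpha$ solves (2), and rejects with probability at least $2/3$ if $\Delta_P(\alpha)>\varepsilon C\ell$.*

**Corollary 1.** *There is an $\varepsilon$-test that reads $O(Q)$ entries. With probability at least $9/10$ it accepts if $G(\alpha)\le\varepsilon C\ell/2$, and whenever it accepts it returns an offset $\hat b$ with $\mathcal R(f_\alpha,\hat b)-\mathcal R^*\le\varepsilon C\ell$.*

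*Proof.* Apply Theorem 1 with $\delta=1/8$. Let $\hat b$ minimize $\hat G$ on $[-B,B]$, and accept if $\hat G(\hat b)\le\frac34\varepsilon C\ell$. Assume (8). If $G(\alpha)\le\varepsilon C\ell/2$, then $\hat G(\hat b)\le\frac{11}{16}\varepsilon C\ell$. Conversely, acceptance implies $G(\alpha,\hat b)\le\varepsilon C\ell$, and weak duality gives the claim. □

*Remark 1.* For fixed $C,\varepsilon,\delta$ the lists in the proof have total length $O(\ell\log^2\ell)$. The test then needs only $O(\ell^{4/3})$ arithmetic operations as well. We have not tried to optimize the constants, and they are large.

### 3.2 Arbitrary optimality tests

Definition 1 asks very little, since a test may reject every inexact solution. Nevertheless no such test improves on Corollary 1.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for $\ell,T\ge2000$, every $\varepsilon$-test reads at least $cQ$ entries. This holds even if the test is only required to work for the Gaussian kernel $k(x,x')=\exp(-\|x-x'\|^2)$ in dimension at most $\ell$.*

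*Proof.* Let $s\le\ell/3$ be a positive multiple of $4$ and $t$ an integer such that

$$1\le t\le s/4,\qquad st>4\ell^2/T.\tag{10}$$

We choose them at the end. Put $N:=\lfloor\ell/(3s)\rfloor$, so that $N\ge\ell/(6s)$.

*The instances.* Let the $p_{c,\omega}$ be the standard basis vectors of $\mathbb R^{2N}$, scaled so that the kernel value of any two distinct ones is $1/2$. The training set has three parts:

- the $Ns$ hidden examples of Section 2.3, with $y_i=-1$ and $\alpha_i=C$;
- $s$ public examples at each $p_{c,\omega}$, with $y_i=1$ and $\alpha_i=C/2$;
- $\ell-3Ns$ further public examples at $p_{1,1}$, with $y_i=1$ and $\alpha_i=0$.

This $\alpha$ is feasible. Under $\mathsf P_0$ each input carries $s/2$ hidden examples, so $f_\alpha=0$. Then (6) gives $G(\alpha,1)=0$, and $\alpha$ solves (2).

Under $\mathsf P_1$ we have $f_\alpha=Ct\,(\Phi(p_{c^*,-1})-\Phi(p_{c^*,1}))$, whose values at these two inputs differ by $Ct$. Every input carries at least $s$ positive examples and some number $r\in[s/4,3s/4]$ of negative ones. If $f_\alpha+b$ takes the value $g$ there, their total hinge loss is at least

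$$s[1-g]^++r[1+g]^+\ \ge\ 2r+\tfrac s4|g-1| .$$

The terms $2r$ add up to $2Ns=\mathcal R(0,1)/C$. For every $b$, the two inputs of group $c^*$ therefore give

$$\mathcal R(f_\alpha,b)-\mathcal R^*\ \ge\ \mathcal R(f_\alpha,b)-\mathcal R(0,1)\ \ge\ \tfrac14C^2st\ >\ \varepsilon C\ell .$$

*The reduction.* Simulate an $\varepsilon$-test that reads $q$ entries, and reject if more than $1000q/N$ signs would be needed. By Lemma 4, the acceptance probabilities under $\mathsf P_0$ and $\mathsf P_1$ differ by at least $1/3-1/20>1/5$. Lemma 5 yields

$$q\ \ge\ \frac{N^2\min\{s,\,s^2/t^2\}}{4\cdot10^6}.\tag{11}$$

*The parameters.* Put $\Lambda:=\max\{1,\ell^2/T\}$, so that $Q=\min\{T^2,\ell^2\Lambda^{-2/3}\}$. Choose

$$s:=4\min\big\{\lceil2\Lambda^{2/3}\rceil,\ \lfloor\ell/12\rfloor\big\},\qquad t:=\lceil5\Lambda/s\rceil .$$

Then $s\le12\Lambda^{2/3}$, and of (10) only $t\le s/4$ remains to be checked.

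If the first term attains the minimum, then $s\ge8\Lambda^{2/3}$ and $t\le2\Lambda^{1/3}$. Hence $t\le s/4$ and $t^2\le s$. The numerator in (11) is $N^2s\ge\ell^2/(36s)\ge Q/432$.

Otherwise $s\ge\ell/6$, so $\Lambda^{2/3}\ge\ell/72$. It follows that $\Lambda=\ell^2/T$, that $Q\le72\ell$, and that $5\Lambda/s\ge5\Lambda^{1/3}/12\ge1$. Thus $t\le10\Lambda/s$ and

$$\frac st\ \ge\ \frac{s^2}{10\Lambda}\ \ge\ \frac{T}{360}\ \ge\ 4 .$$

The numerator in (11) is at least $\min\{\ell/6,(T/360)^2\}\ge Q/360^2$. □

### 3.3 Maximal violating pairs

By (3), the criterion $V(\alpha)\le\varepsilon$ gives the same primal guarantee as $G(\alpha)\le\varepsilon C\ell$. It is more expensive to check, because a single example can violate it.

**Theorem 3.** *For fixed $\delta\in(0,1)$, the violation $V(\alpha)$ can be estimated to within $\delta\varepsilon$, with probability at least $9/10$, from $O(\ell\min\{T,\ell\})$ entries. Conversely, for $\ell,T\ge8$, distinguishing $V(\alpha)=0$ from $V(\alpha)>\varepsilon$ with probability $2/3$ requires $\Omega(\ell\min\{T,\ell\})$ entries.*

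*Proof.* For the upper bound apply Lemma 3 to each extremum in (7), with $m=1$, $n\le\ell$, $\gamma=\delta\varepsilon/2$ and $\beta=1/20$.

For the lower bound put $s:=\lfloor\varepsilon/C\rfloor+1$, $a:=\min\{C,2\}$ and $N:=\lfloor\ell/(4s)\rfloor$. Then $\varepsilon<sa\le2$, and $sa=2$ if $a<C$. Also $s\le2\max\{1,\ell/T\}$, so $N\ge\lfloor\min\{T,\ell\}/8\rfloor$.

We use the linear kernel and orthonormal vectors $e_1,e_2,\dots$. Place $s$ negative examples with $\alpha_i=a$ at each of $e_1,\dots,e_N$, and $Ns$ positive examples with $\alpha_i=a$ at the origin. The remaining examples, at least $\ell/2$ in number, are positive with $\alpha_i=0$, and each has a basis vector of its own.

All positive examples have $z_i=-1$. All negative ones have $z_i=1-sa\ge-1$, with equality if $\mu_i^+>0$. Thus $V(\alpha)=0$.

Now move a random example with $\alpha_i=0$ to a random one of $e_1,\dots,e_N$. This leaves $f_\alpha$ unchanged and makes $z_i=-1-sa$, so that $V(\alpha)\ge sa>\varepsilon$. There are at least $N\ell/2$ possible moves, and they change pairwise disjoint sets of entries. A run reading $q$ entries notices the move with probability at most $2q/(N\ell)$. Hence $q\ge N\ell/6$. □

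### 3.4 Checking versus solving

The saving in Corollary 1 disappears if acceptance must be infallible, or if $\alpha$ must be produced. The second statement below is a version, with offset, of the kind of lower bound proved in [3].

**Lemma 6.** *Let $C=2$ and $\varepsilon<1/40$, and let $\ell$ be a large multiple of $8$. Then $\Omega(\ell^2)$ entries are needed by*

*(i) every $\varepsilon$-test that never accepts when $\Delta_P(\alpha)>\varepsilon C\ell$, and in particular every deterministic $\varepsilon$-test;*

*(ii) every algorithm that, with probability at least $2/3$, finds a feasible $\alpha$ with $G(\alpha)\le\varepsilon C\ell$.*

*Proof.* In both parts $k(x,x')$ is $1$ if $x=x'$ and $0$ otherwise.

(i) For distinct inputs and balanced labels, $\alpha=(1,\dots,1)$ solves (2). Suppose that an accepting run of positive probability reads fewer than $\ell^2/32$ entries. Split the positive examples into two halves, and split the pairs between the halves into $\ell/4$ perfect matchings. One matching contains $r\ge\ell/8$ unread pairs.

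Make the two inputs of each such pair equal. The same run still accepts. Now $\mathcal R(f_\alpha,b)\ge\frac12\|f_\alpha\|^2=(\ell+2r)/2$, while interpolating the labels shows $\mathcal R^*\le(\ell-r)/2$. So $\Delta_P(\alpha)\ge3\ell/16>\varepsilon C\ell$, a contradiction.

(ii) Use Section 2.3 with $N=\ell/2$, $s=2$, independent uniform signs and no public examples. Label the examples $(a,1)$ positive and the examples $(a,2)$ negative.

A group with dual weights $v,v'$ contributes $\frac12(v-v')^2-v-v'$ to $W$ if its signs agree, and $\frac12(v^2+v'^2)-v-v'$ otherwise. The minimizers over $[0,2]^2$ are $(2,2)$ and $(1,1)$, which respect $y\cdot\alpha=0$. So $W(\alpha)-\min W$ is the sum of the excesses of the groups over their minima. The two possible excesses of a group add up to at least

$$\big(2-v+\tfrac12(v-1)^2\big)+\big(2-v'+\tfrac12(v'-1)^2\big)\ge1 .$$

Suppose at most $N^2/2000$ entries are read. By Lemma 4, with probability at least $19/20$ there are at least $N/2$ groups of which no sign is read. Condition on the permutations, the coins and the signs read, which fixes $\alpha$. Each of these groups then independently has excess at least $1/2$ with probability at least $1/2$. Hence, with probability at least $19/20-o(1)$,

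$$G(\alpha)\ \ge\ W(\alpha)-\min W\ \ge\ N/10\ >\ \varepsilon C\ell .\qquad\square$$

## 4 Conclusion and open problems

Checking the $\sigma$-gap takes $\Theta(\min\{T^2,(T\ell)^{2/3},\ell^2\})$ kernel evaluations, and no test of primal optimality does better by more than a constant factor. For $C=2$ and small fixed $\varepsilon$ this is $\Theta(\ell^{4/3})$. In the same setting, checking the MVP criterion, checking without false acceptance, and finding a point with a small gap all take $\Theta(\ell^2)$.

Corollary 1 also certifies dual optimality, since $G(\alpha)\ge W(\alpha)-\min W$. Theorem 2, however, concerns only the primal. We do not know whether dual optimality alone can be tested with fewer entries. If it can, the agreement of primal and dual bounds found in [10] would not extend to the cost of checking them.

Our lower bounds assume that the inputs are seen only through the kernel. It remains open how much can be saved for a specific kernel by an algorithm that also sees their coordinates.
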